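\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,hyperref}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}

\title[Optimal shallow approximation of piecewise linear functions]{Optimal approximation of piecewise linear functions with finite width shallow ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This paper determines how fast a fixed continuous piecewise linear function can be approximated on a bounded convex domain by shallow ReLU networks with $N$ neurons and unrestricted weights.
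The rate depends only on the least $r$ such that the function is a linear combination of maxima of $r+1$ affine functions.
If $r\le1$, the function is itself a shallow network.
If $r=2$, the uniform error has exact order $N^{-7/4}$.
If $r\ge3$, the error has exact order $N^{-(r+2)/(2r-2)}$ in every $L^p$ with $2\le p\le\infty$, and no other activation function does better.
In particular, for fixed $n\geq4$, one hidden layer needs $\Theta(\varepsilon^{-2(n-2)/(n+1)})$ neurons to approximate the maximum of $n$ numbers within $\varepsilon$.
\end{abstract}
\maketitle

\section{Introduction}
A shallow neural network of width $N$ on $\R^d$, with the rectified linear unit (ReLU) $\sigma$ as activation, is a function
\begin{equation}\label{network}
g(x)=c_0+\sum_{i=1}^N c_i\,\sigma(a_i\cdot x-b_i),\qquad a_i\in\Sph^{d-1},\quad b_i,c_i\in\R.
\end{equation}
Letting every neuron choose its own activation gives a ridge sum
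\begin{equation}\label{ridge}
g(x)=\sum_{i=1}^N v_i(a_i\cdot x),
\end{equation}
where the $v_i:\R\to\R$ are arbitrary locally bounded Borel functions.

Finite ReLU networks of any depth compute continuous piecewise linear functions.
Brunck et al.\ in \cite{BHRSY} proved that two hidden layers compute all such functions.
One hidden layer does not \cite{HLXZ}, and infinite width does not repair this.
Ongie et al.\ in \cite{OWSS} conjectured, and McCarty in \cite{McC} proved, that a piecewise linear function given by an infinite width shallow network of finite cost already has the form \eqref{network}.
Every other piecewise linear function can only be approximated, and we ask how many neurons this takes.

Sharp rates are known for several classes of functions.
Maiorov in \cite{Mai} treated Sobolev balls and ridge sums.
Functions of finite cost are uniformly approximable at the rate $N^{-1/2-3/(2d)}$, by work of Matou\v{s}ek \cite{Mat} and Siegel \cite{Sie}.
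By McCarty's theorem, the latter result does not apply to our targets.
Moreover, worst case rates over a class give no lower bound for a prescribed function.
Such lower bounds were found for radial functions by Oskolkov \cite{Osk} and by Konovalov, Leviatan and Maiorov \cite{KLM}.
Safran, Reichman and Valiant in \cite{SRV} proved width lower bounds for the maximum function as the dimension grows, assuming exponentially bounded weights.
Their bounds do not determine the dependence on the accuracy.

We find the exact order of approximation of every piecewise linear function.
Let $\Omega\subseteq\R^d$ be non-empty, bounded, open and convex.
The \textbf{order} of a continuous piecewise linear function $f$ on $\Omega$ is the least $r$ such that $f$ agrees on $\Omega$ with a linear combination of functions $\max\{\ell_0,\ldots,\ell_r\}$, each $\ell_j$ affine.
Wang and Sun in \cite{WS} proved that $r\le d$.
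The functions of order at most $1$ are those of the form \eqref{network} on $\Omega$.
Let $E_N(f)_p$ be the distance in $L^p(\Omega)$ from $f$ to the networks \eqref{network}, and let $E_N^*(f)_p$ be its distance to the ridge sums \eqref{ridge}.
No bound is placed on the weights.

\begin{maintheorem}
Let $f:\R^d\to\R$ be a continuous piecewise linear function of order $r\geq2$ on $\Omega$.
There are $c,C>0$, depending only on $f$ and $\Omega$, such that the following hold for all $N\ge1$.
\begin{enumerate}
\item If $r=2$, then
\[ cN^{-7/4}\le E_N(f)_\infty\le CN^{-7/4}. \]
\item If $r\ge3$ and $2\le p\le\infty$, then
\[ cN^{-\frac{r+2}{2(r-1)}}\le E_N^*(f)_p\le E_N(f)_p\le CN^{-\frac{r+2}{2(r-1)}}. \]
\end{enumerate}
\end{maintheorem}

Thus, for each deep ReLU network, the theorem gives the width needed to imitate it uniformly with one hidden layer, up to a constant factor.
The exponents $\frac74,\frac54,1,\frac78,\ldots$ do not depend on $d$, and they determine $r$.
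The exponent in (2) is also the one for approximating the Euclidean ball of $\R^r$ by zonotopes \cite{BLM,Mat,Sie}.

For the lower bounds, we map functions linearly to matrices so that each neuron has rank at most one, while a vertex of $f$ is far from every matrix of low rank.
Passing to such a problem on the sphere follows the treatment of radial functions in \cite{Osk,KLM}.
The exponent $7/4$ needs many of these maps at once, each sensitive to a different set of biases.
For the upper bounds, we expand $f$ in hat functions at all scales and thin out each scale by partial coloring.
The thinning scheme is that of \cite{Mat,Sie}, and the use of covering numbers to improve on random sampling goes back to Makovoz \cite{Mak}.

\subsection{Notation}
We write $\sigma(t)\coloneqq\max\{0,t\}$, and $\Lambda(t)\coloneqq\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ for the hat function.
Piecewise linear means affine on each of finitely many convex polyhedra covering the space.
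The Fourier transform is $\hat g(\xi)\coloneqq\int g(x)e^{-i\xi\cdot x}\,dx$, and $\delta_0$ is the point mass at the origin.
Spheres carry their rotation invariant probability measure.
The Frobenius norm of a matrix is $\|\cdot\|_F$.
A dyadic number is one of $1,2,4,\ldots$.
Constants implied by $\lesssim$ and $\asymp$ may depend on $f$, $\Omega$ and fixed exponents, but never on a width or a scale.

\section{Preliminaries}
The order of a function can be read off from the jumps of its gradient.

\begin{definition}
A \textbf{step function} on an affine space is a function which is locally constant outside finitely many hyperplanes, called exceptional.
Step functions equal almost everywhere are identified.
The \textbf{jump} of a step function $u$ across a hyperplane $H$ is the difference of its two one-sided limits, a step function on $H$ defined up to sign.
A \textbf{flag} $F$ of length $m$ is a chain $\R^d=F_0\supset F_1\supset\cdots\supset F_m$ in which $F_j$ is a hyperplane of $F_{j-1}$.
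Taking jumps successively gives a step function $J_Fu$ on $F_m$.
The flag is \textbf{critical} for $f$ if $J_F\nabla f$ is non-zero on a non-empty relatively open subset of $F_m\cap\Omega$.
\end{definition}

\begin{remark}
If $J_Fu\ne0$, then every $F_j$ is an intersection of exceptional hyperplanes of $u$.
In particular, there are finitely many critical flags.
\end{remark}

For $\Omega=\R^d$, the next lemma is due to Koutschan, Ponomarchuk and Schicho \cite[Theorem III.5]{KPS}.
Their argument works on convex sets, and we include it.

\begin{lemma}\label{flags}
The order of $f$ on $\Omega$ is at most $m$ if and only if $f$ has no critical flag of length $m+1$.
\end{lemma}
\begin{proof}
The gradient of $\max\{\ell_0,\ldots,\ell_m\}$ has exceptional hyperplanes of the form $\{\ell_i=\ell_j\}$.
Their normals span a space of dimension at most $m$, so this function has no critical flag of length $m+1$.
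This proves one direction.

For the converse, use induction on $m$.
A step function without jumps in a convex open set is constant there, which settles $m=0$.
For $m\geq1$, it shows that $J_F\nabla f$ is constant on $F_m\cap\Omega$ for each flag $F$ of length $m$.
Let $\Gamma$ be the last member of a critical flag of length $m$.
Pick $z\in\Gamma\cap\Omega$ such that all exceptional hyperplanes through $z$ contain $\Gamma$.
Let $f_\Gamma$ be the function which agrees with $f$ near $z$ and for which $f_\Gamma(z+\cdot)-f(z)$ is positively homogeneous.
By continuity, the jump of $\nabla f_\Gamma$ across a hyperplane is normal to that hyperplane.
Hence the derivatives of $f_\Gamma$ along $\Gamma$ are constant.
In orthogonal coordinates $(x,x')\in\R^m\times\R^{d-m}$ centered at $z$, with $\Gamma=\{x=0\}$, we get
\begin{equation}\label{tangent}
f_\Gamma(x,x')=f_0(x)+\ell(x'),
\end{equation}
where $\ell$ is affine and $f_0$ is piecewise linear and positively homogeneous.
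By \cite{WS}, $f_\Gamma$ has order at most $m$.

If $F$ has length $m$, then $J_F\nabla f_\Gamma$ vanishes unless $F_m=\Gamma$.
In that case it equals the constant value of $J_F\nabla f$ on $\Gamma\cap\Omega$.
Therefore $f-\sum_\Gamma f_\Gamma$ has no critical flag of length $m$, and the inductive hypothesis applies.
\end{proof}

The lower bounds use only the following consequence.

\begin{lemma}\label{vertex}
Suppose $f$ has order $r\ge1$ on $\Omega$.
Near some point of $\Omega$, $f$ has the form \eqref{tangent} with $m=r$, where
\begin{equation}\label{PZ}
P(\partial)f_0=Z(\partial)\delta_0\quad\text{on }\R^r
\end{equation}
for real homogeneous polynomials $P,Z$ with $Z\ge0$, $Z\not\equiv0$ and $\deg P=\deg Z+r+1$.
\end{lemma}
\begin{proof}
By Lemma \ref{flags}, there is a critical flag of length $r$ and none of length $r+1$.
The construction above gives $f_0$ such that $u\coloneqq\nabla f_0$ has $J_Fu\ne0$ for a flag $F$ of length $r$ in $\R^r$.

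Divide $\R^r$ into simplicial cones on which $f_0$ is linear.
Consider one cone $Q$, with edges $v_1,\ldots,v_r$.
In coordinates $t_j$ along the edges, $f_0\mathbf 1_Q$ is a linear combination of the functions $\sigma(t_i)\prod_{j\ne i}\mathbf 1_{t_j>0}$.
Thus $\prod_j\partial_{v_j}^2$ maps it to a distribution supported at $0$.
Let $P_0(\partial)=\prod_i\partial_{v_i}$ be the product of these operators over all the cones.
Then $P_0(\partial)f_0=Z_0(\partial)\delta_0$ for a real polynomial $Z_0$, which by scaling is homogeneous of degree $\deg P_0-r-1$.

Suppose $Z_0=0$, and write $\Delta_vu\coloneqq u(\cdot+v)-u$.
Integration gives $\prod_i\Delta_{t_iv_i}u=0$ for all real $t_i$.
For those $v_i\notin F_1$, choose $t_i$ so that the vectors $t_iv_i$ point strictly to the same side of $F_1$.
Expand the product and take the jump across $F_1$.
All exceptional hyperplanes of $u$ contain $0$, so a translate involving any of these vectors has no jump there.
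It follows that the jump of $u$ across $F_1$ is annihilated by $\prod_{v_i\in F_1}\Delta_{t_iv_i}$ for all $t_i$.
Repeat this inside $F_1$, and so on.
Since no $v_i$ lies in $F_r=\{0\}$, we arrive at $J_Fu=0$, a contradiction.

Thus $Z_0\neq0$, and we take $P\coloneqq P_0Z_0$ and $Z\coloneqq Z_0^2$.
\end{proof}

For the upper bounds, we need to share neurons among the terms of a series.
For $s>0$ and $g$ continuous on $[-1,1]^r$, define
\[ [g]_s\coloneqq\sup_{m\ge0}\,(m+1)^sE_m(g)_\infty, \]
with the error measured on that cube.

\begin{lemma}\label{sum}
If $g=\sum_kg_k$ uniformly, then $[g]_s^{1/(1+s)}\le\sum_k[g_k]_s^{1/(1+s)}$.
Moreover, $[g]_2<\infty$ for every $g\in C^\infty(\R^r)$.
\end{lemma}
\begin{proof}
Since $E_m$ is continuous under uniform convergence, it suffices to treat finite sums with $0<[g_k]_s<\infty$.
Let $S$ be the right-hand side and $w_k\coloneqq[g_k]_s^{1/(1+s)}/S$.
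Give $g_k$ exactly $\lceil(m+1)w_k\rceil-1$ neurons.
This uses at most $m$ neurons, so
\[ E_m(g)_\infty\le\sum_k[g_k]_s\big((m+1)w_k\big)^{-s}=(m+1)^{-s}S^{1+s}. \]
A smooth function agrees on the cube with a Fourier series whose coefficients decay faster than any power.
Linear interpolation gives $[\cos(\xi\cdot x+b)]_2\lesssim1+|\xi|^2$, so the second claim follows from the first.
\end{proof}

\section{Constructing Matrices of Low Rank}
In this section, $r\ge2$, $B$ is the closed unit ball of $\R^r$, and $f_0,P,Z$ are as in Lemma \ref{vertex}.
For an integer $M\ge1$, let $Y_1,\ldots,Y_n$ be a basis of the real homogeneous polynomials of degree $M$ which is orthonormal in $L^2(\Sph^{r-1})$.
Put
\[ K\coloneqq2M+\deg P,\qquad\text{so that}\qquad n\asymp K^{r-1}. \]
For $S\in L^2(\Sph^{r-1})$, let $T(S)$ be the $n\times n$ matrix with entries $\int SY_\alpha Y_\beta$.

\begin{lemma}\label{toeplitz}
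\leavevmode
\begin{enumerate}
\item $\|T(S)\|_F\le\sqrt n\,\|S\|_2$, and $\|\sum C_{\alpha\beta}Y_\alpha Y_\beta\|_2\le\sqrt n\,\|C\|_F$ for every matrix $C$.
\item There is $c_*>0$, depending only on $Z$, such that $\|T(Z)-A\|_F^2\gtrsim n$ for every complex matrix $A$ of rank at most $c_*n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By rotation invariance, $\sum_\alpha Y_\alpha^2=n$ on the sphere.
Bessel's inequality gives $\|T(S)\|_F^2\le\sum_\alpha\|SY_\alpha\|_2^2=n\|S\|_2^2$.
The second bound in (1) is the dual statement.

Let $\bar z\coloneqq\int Z>0$ and $c_*\coloneqq\bar z/(4\max_{\Sph^{r-1}}Z)$.
The symmetric matrix $T(Z)$ has trace $n\bar z$, and its eigenvalues lie between $0$ and $\max Z$.
Hence at least $2c_*n$ of them are at least $\bar z/2$.
The span of the corresponding eigenvectors meets $\ker A$ in dimension at least $c_*n$.
Therefore $\|T(Z)-A\|_F^2\ge c_*n\bar z^2/4$.
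\end{proof}

\begin{definition}
A function $W$ is \textbf{admissible} if it is the Fourier transform of a smooth function $\check W$ supported in $[-1,1]$, and $W(\tau)/\tau^K$ is even and entire.
For such $W$, define $\Psi_{\alpha\beta}$ on $\R^r$ by
\[ \widehat\Psi_{\alpha\beta}(\xi)\coloneqq(PY_\alpha Y_\beta)(\xi)\,\frac{W(|\xi|)}{|\xi|^K}. \]
Let $A_W(g)$ be the matrix with entries $\int g\,\Psi_{\alpha\beta}\,dx$.
\end{definition}

\begin{lemma}\label{matrix}
Each $\Psi_{\alpha\beta}$ is smooth and supported in $B$, and $A_W$ vanishes on constants.
Further, the following hold.
\begin{enumerate}
\item For $\theta\in\Sph^{r-1}$ and locally bounded Borel $v$, the matrix $A_W(v(\theta\cdot x))$ has rank at most one.
If $W=\tau^2\hat w$ with $w\in C_c^\infty(\R)$ and $w(b)=0$, then $A_W(\sigma(\theta\cdot x-b))=0$.
\item $A_W(f_0)=\kappa_0\,I(W)\,T(Z)$, where $I(W)\coloneqq\int_0^\infty W(\tau)\tau^{-2}\,d\tau$ and $|\kappa_0|>0$ depends only on $r$.
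\item $\|A_W(e)\|_F^2\lesssim n\,\|e\|_{L^2(B)}^2\int_0^\infty|W(\tau)|^2\tau^{r-1}\,d\tau$ for all $e\in L^2(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\widehat U(\xi)\coloneqq W(|\xi|)/|\xi|^K$.
This extends to an entire function of $\zeta\in\mathbb C^r$ by substituting $\sqrt{\zeta\cdot\zeta}$ for $|\xi|$.
Since $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$, the extension is bounded by a multiple of $e^{|\operatorname{Im}\zeta|}$.
It decays rapidly on $\R^r$.
By the Paley--Wiener theorem, $U$ is smooth and supported in $B$.
The same holds for $\Psi_{\alpha\beta}=(PY_\alpha Y_\beta)(-i\partial)U$, which has integral zero.

For all real $\tau$, we have $\widehat\Psi_{\alpha\beta}(\tau\theta)=(PY_\alpha Y_\beta)(\theta)W(\tau)$.
By the Fourier slice theorem, the integral of $\Psi_{\alpha\beta}$ over $\{\theta\cdot x=t\}$ is $(PY_\alpha Y_\beta)(\theta)\check W(t)$.
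Thus the entries of $A_W(v(\theta\cdot x))$ are
\[ \Big(P(\theta)\int v\check W\,dt\Big)\,Y_\alpha(\theta)Y_\beta(\theta). \]
If $\check W=-w''$ and $v=\sigma(\cdot-b)$, the integral is $-w(b)$.
This proves (1).

For (2), move $P(\partial)$ onto $f_0$ and use \eqref{PZ}.
Up to a fixed power of $i$, the entry of $A_W(f_0)$ is $(2\pi)^{-r}\int ZY_\alpha Y_\beta\widehat U\,d\xi$.
As $ZY_\alpha Y_\beta$ has degree $K-r-1$, polar coordinates give the formula.

For (3), extend $e$ by zero.
By Plancherel's theorem, $A_W(e)=T(S)$, where $S(\theta)$ is a constant multiple of $P(\theta)\int_0^\infty\hat e(-\tau\theta)W(\tau)\tau^{r-1}\,d\tau$.
Apply Lemma \ref{toeplitz}(1) and the Cauchy--Schwarz inequality.
\end{proof}

An admissible function must vanish to order $K$ at the origin.
The next lemma provides this with bounds independent of $K$.

\begin{lemma}\label{filter}
There is an even trigonometric polynomial $\omega(u)=\sum_{|j|\le2K}\omega_je^{iju}$ which vanishes to order at least $2K$ at $0$ and satisfies
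\[ \sigma(-\cos u)^3\le\omega(u)\le1,\qquad|\omega'|+|\omega''|\lesssim1. \]
In particular, $\omega_0\gtrsim1$ and $\sum_j\omega_j^2\le1$.
\end{lemma}
\begin{proof}
Let $\chi(s)\coloneqq\sigma(2s-1)^3$, and consider its Bernstein polynomial
\[ \chi_K(s)\coloneqq\sum_{j=0}^{2K}\chi\Big(\frac j{2K}\Big)\binom{2K}js^j(1-s)^{2K-j}. \]
It is divisible by $s^K$.
As $\chi$ is convex, $\chi\le\chi_K\le1$ on $[0,1]$.
The first two derivatives of $\chi_K$ are bounded there by $\max|\chi'|$ and $\max|\chi''|$.
Take $\omega(u)\coloneqq\chi_K\big((1-\cos u)/2\big)$.
\end{proof}

Note that $\omega(\tau/4K)$ is the Fourier transform of a measure on $\frac1{4K}\Z\cap[-\frac12,\frac12]$.
Fix an even $\eta\in C_c^\infty(-\frac14,\frac14)$ with $\hat\eta\ge0$ and $\hat\eta(0)=1$.

\begin{proposition}\label{lowerRidge}
If $g$ is a ridge sum on $\R^r$ with $N$ terms, then
\[ \|f_0-g\|_{L^2(B)}\gtrsim N^{-\frac{r+2}{2(r-1)}}. \]
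\end{proposition}
\begin{proof}
Take the least $M$ with $c_*n\ge N$, so that $K\asymp N^{1/(r-1)}$.
Let $\iota\in\{0,1\}$ have the parity of $K$.
Then
\[ W(\tau)\coloneqq\omega(\tau/4K)\,(\tau/K)^\iota\,\hat\eta(\tau/K) \]
is admissible.
Since $\hat\eta$ is analytic, it is positive almost everywhere.
Substituting $\tau=Ku$ and using Lemma \ref{filter} gives $I(W)\gtrsim K^{-1}$ and $\int_0^\infty W^2\tau^{r-1}\,d\tau\lesssim K^r$.
The matrix $A_W(g)$ has rank at most $N$.
By Lemmas \ref{toeplitz} and \ref{matrix},
\[ nK^{-2}\lesssim\|A_W(f_0-g)\|_F^2\lesssim nK^r\|f_0-g\|_{L^2(B)}^2.\qedhere \]
\end{proof}

In the plane, this gives only $N^{-2}$.
We improve it for ReLU by sorting the neurons according to their biases.

\begin{proposition}\label{lowerPlane}
If $r=2$ and $g$ is a network \eqref{network} on $\R^2$, then
\[ \|f_0-g\|_{L^\infty(B)}\gtrsim N^{-7/4}. \]
\end{proposition}
\begin{proof}
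Here $n\asymp K$, and $K$ is odd because $\deg Z$ is even.
Let $0<c_1\le\frac1{32}$ be a small constant, and assume $K$ is large in terms of $c_1$.
Put $\mathcal J\coloneqq K^{-2}\Z\cap[c_1/K,2c_1/K]$, so that $|\mathcal J|\asymp K$.
For $t\in\mathcal J$, define
\[ q(\tau)\coloneqq\omega(\tau/4K)\,\hat\eta(\tau/K^2),\qquad\hat w_t(\tau)\coloneqq q(\tau)\sin(t\tau),\qquad W_t\coloneqq\tau^2\hat w_t. \]
Each $W_t$ is admissible, and we write $A_t\coloneqq A_{W_t}$.
The support of $w_t$ lies within $1/(4K^2)$ of $\frac1{4K}\Z\pm t$, so these supports are pairwise disjoint.

We first bound the matrices $A_t(f_0-g)$ from below.
Integrating by parts twice,
\[ \int_0^\infty\hat\eta(\tau/K^2)\sin(b\tau)\,d\tau=\frac1b\Big(1+O\Big(\frac1{K^2|b|}\Big)\Big). \]
Since $\omega$ is even, $\omega(\tau/4K)\sin(t\tau)=\sum_j\omega_j\sin\big((t+\frac j{4K})\tau\big)$.
Hence, with an absolute constant $C$,
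\[ I(W_t)\ge\frac{\omega_0}{2t}-CK\sum_{j\ne0}\frac{|\omega_j|}{|j|}. \]
By Lemma \ref{filter} and the Cauchy--Schwarz inequality, we can fix $c_1$ so that $I(W_t)\ge K$ for all $t\in\mathcal J$.

Choose $M$ with $K\asymp\sqrt N$, $K$ large, and $N\le c_*n|\mathcal J|/2$.
By Lemma \ref{matrix}(1), each neuron contributes to at most one $A_t(g)$, and it contributes rank at most one.
Thus at least half of these matrices have rank at most $c_*n$.
With $e\coloneqq f_0-g$, Lemmas \ref{toeplitz}(2) and \ref{matrix}(2) give
\begin{equation}\label{planeLow}
\sum_{t\in\mathcal J}\|A_t(e)\|_F^2\gtrsim nK^3.
\end{equation}

We now bound the same sum from above by duality.
Let $C^t$ be matrices with $\sum_t\|C^t\|_F^2=1$, and put $Q_t\coloneqq\sum_{\alpha,\beta}C^t_{\alpha\beta}Y_\alpha Y_\beta$.
Then $\sum_{t,\alpha,\beta}C^t_{\alpha\beta}A_t(e)_{\alpha\beta}=\int_Be\Psi$, where in polar coordinates
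\[ \widehat\Psi=\tau^2q(\tau)S(\tau,\theta),\qquad S(\tau,\theta)\coloneqq\sum_t(PQ_t)(\theta)\sin(t\tau). \]
The function $S$ has period $2\pi K^2$ in $\tau$.
By orthogonality and Lemma \ref{toeplitz}(1), its mean square over a period and the circle is $O(n)$.
Its frequencies are at most $1/K$ in $\tau$ and at most $K$ in the angle.
So the mean squares of $K\partial_\tau S$, $K^2\partial_\tau^2S$ and $K^{-2}\partial_\theta^2S$ are also $O(n)$.
Further, $|q^{(j)}(\tau)|\lesssim K^{-j}(1+\tau/K^2)^{-10}$ for $j\le2$, and the Laplacian of $\widehat\Psi$ is
\[ \nabla^2\widehat\Psi=\big(\tau^2\partial_\tau^2+5\tau\partial_\tau+4+\partial_\theta^2\big)(qS). \]
Integrating one period at a time against $\tau\,d\tau\,d\theta$, we obtain
\[ \|\widehat\Psi\|_2\lesssim K^6\sqrt n,\qquad\|\nabla^2\widehat\Psi\|_2\lesssim K^4\sqrt n. \]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[ \|\Psi\|_1\le\big\|(1+K^2|x|^2)^{-1}\big\|_2\,\big\|(1+K^2|x|^2)\Psi\big\|_2\lesssim K^5\sqrt n. \]
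Therefore $\sum_t\|A_t(e)\|_F^2\lesssim nK^{10}\|e\|_{L^\infty(B)}^2$.
Comparing with \eqref{planeLow} gives $\|e\|_{L^\infty(B)}\gtrsim K^{-7/2}\asymp N^{-7/4}$.
\end{proof}

\section{Constructing Short Sums of Hat Functions}
We use the partial coloring lemma of Lovett and Meka.
Their version gives $|z_i|\ge1-\delta$ for arbitrarily small $\delta$, and the form below follows by compactness.

\begin{theorem}[Lovett and Meka, \cite{LM}]\label{coloring}
Suppose finitely many $v_j\in\R^k$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le k/16$.
Then there is $z\in[-1,1]^k$ such that $|z\cdot v_j|\le\lambda_j|v_j|$ for all $j$, and $|z_i|=1$ for at least $k/2$ indices $i$.
\end{theorem}

\begin{lemma}\label{sampling}
Let $\mu$ be a probability measure on a finite set $X$, and let $\mathcal F$ be a family of functions $X\to[-1,1]$ containing $0$.
Suppose $\kappa,V,C_0>0$ are such that
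\begin{enumerate}
\item for every $\delta>0$, $\mathcal F$ contains a $\delta$-net for $L^2(\mu)$ consisting of $0$ and at most $(\kappa/\delta)^V$ other functions,
\item on every subset of $X$ with $m\ge2$ points, $\mathcal F$ contains a $\frac1m$-net for the uniform norm with at most $m^{C_0}$ members.
\end{enumerate}
Then, for every $m\ge1$, there is a probability measure $\nu$ on at most $m$ points of $X$ such that
\[ \sup_{\phi\in\mathcal F}\Big|\int\phi\,d(\mu-\nu)\Big|\lesssim\kappa\,m^{-\frac12-\frac1V}+\frac{\log2m}m. \]
The constant depends only on $V$ and $C_0$.
\end{lemma}
\begin{proof}
The claim is trivial for bounded $m$.
Starting from $\mu$, we repeatedly remove a fixed proportion of the atoms.
Suppose the current probability measure $\nu$ has exactly $m\ge256$ atoms.
Its $\lceil m/2\rceil$ lightest atoms each have mass at most $2/m$.

Consider finitely many pairs $(\phi,\lambda)$, of a function and a non-negative number, with
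\begin{equation}\label{budget}
\sum e^{-\lambda^2/16}\le m/64.
\end{equation}
Add the pair $(1,0)$, and apply Theorem \ref{coloring} to the vectors $(\nu(\{x\})\phi(x))_x$ indexed by the light atoms.
After possibly negating $z$, we have $z=-1$ on at least $m/8$ atoms.
Put $z=0$ on the heavy atoms.
Then $\nu'\coloneqq(1+z)\nu$ is a probability measure with at most $7m/8$ atoms, and each pair satisfies
\begin{equation}\label{step}
\Big|\int\phi\,d(\nu'-\nu)\Big|\le\lambda\sqrt{2/m}\;\|\phi\|_{L^2(\nu)}.
\end{equation}
We use two groups of pairs.
Let $\epsilon_m\coloneqq\sqrt{(\log m)/m}$, and let $C_1$ be a large constant.

The first group consists of all differences of two members of the net in (2) on the support of $\nu$, and the squares of these differences, each with $\lambda=C_1\sqrt{\log m}$.
It contributes at most $1$ to \eqref{budget}.
By \eqref{step} and approximation from the net, every $\psi\in\mathcal F-\mathcal F$ satisfies
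\begin{equation}\label{crude}
\Big|\int\psi\,d(\nu'-\nu)\Big|\lesssim\epsilon_m\|\psi\|_{L^2(\nu)}+\frac1m,\qquad\|\psi\|_{L^2(\nu')}\le\|\psi\|_{L^2(\nu)}+O(\epsilon_m).
\end{equation}
The second bound uses $\|\psi^2\|_{L^2(\nu)}\le2\|\psi\|_{L^2(\nu)}$.
The number of atoms falls at least geometrically, so summing this bound over the earlier steps gives
\begin{equation}\label{norms}
\|\psi\|_{L^2(\nu)}\le\|\psi\|_{L^2(\mu)}+O(\epsilon_m)\qquad\text{for all }\psi\in\mathcal F-\mathcal F.
\end{equation}

For the second group, let $\mathcal N_i$ be the net in (1) with radius $d_i\coloneqq2^{-i}\kappa(256/m)^{1/V}$.
It has at most $2^{iV}m/256$ non-zero members.
Let $i_*\ge0$ be the least index with $d_{i_*}\le\epsilon_m$.
Include the non-zero members of $\mathcal N_0$ with $\lambda=0$.
For $1\le i\le i_*$, include the difference between each non-zero member of $\mathcal N_i$ and a nearest member of $\mathcal N_{i-1}$, with $\lambda=C_1\sqrt i$.
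For $C_1$ large, the two groups together satisfy \eqref{budget}.

Each $\phi\in\mathcal F$ is the sum of a member of $\mathcal N_0$, at most one difference from each level, and a remainder in $\mathcal F-\mathcal F$ of $L^2(\mu)$ norm at most $\epsilon_m$.
By \eqref{norms}, the difference at level $i$ has $L^2(\nu)$ norm $O(d_i)$.
Hence \eqref{step} and \eqref{crude} give
\[ \Big|\int\phi\,d(\nu'-\nu)\Big|\lesssim m^{-1/2}\sum_{i\ge1}\sqrt i\,d_i+\epsilon_m^2\lesssim\kappa\,m^{-\frac12-\frac1V}+\frac{\log m}m. \]
Stop as soon as the number of atoms is at most the target, and sum these errors over the steps.
\end{proof}

We apply the lemma to an average of hat functions over a grid.
Write $y=(y_1,y')\in\R\times\R^{r-1}$, where $r\geq2$.

\begin{proposition}\label{hats}
Let $M_2,\ldots,M_r$ and $1/h$ be positive integers, and put $D\coloneqq M_2\cdots M_r$.
Let $X$ be the set of the $D/h$ points $(a,b)\in[0,1)^{r-1}\times[0,1)$ with $a_j\in M_j^{-1}\Z$ and $b\in h\Z$.
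For $c:X\to[-1,1]$, define
\[ \Phi(y)\coloneqq\frac hD\sum_{(a,b)\in X}c(a,b)\,\Lambda\Big(\frac{y_1+a\cdot y'-b}h\Big). \]
Suppose $V>2$, $V\ge2(r-1)$ and $s\ge s_V\coloneqq\frac12+\frac1V$.
Then, for every $m\ge0$, there is a ReLU network $g$ of width at most $m$ such that
\[ |\Phi(y)-g(y)|\lesssim h^{\frac12-\frac rV}(D/h)^{s-s_V}(m+1)^{-s} \]
whenever $y_1\in\R$ and $|y_j|\le M_j$ for $2\le j\le r$.
The constant depends only on $r,V,s$.
\end{proposition}
\begin{proof}
The function $\Phi$ is itself a network of width $3D/h$, so it suffices to treat $s=s_V$.
Let $\mu$ be uniform on $X$.
Put $\ell_y(a)\coloneqq y_1+a\cdot y'$ and $\phi_y(a,b)\coloneqq c(a,b)\Lambda((\ell_y(a)-b)/h)$, so that $\Phi(y)=\int\phi_y\,d\mu$.
Let $\mathcal F$ consist of $0$ and the $\phi_y$ with $y$ in the stated range.
We verify the hypotheses of Lemma \ref{sampling}.

Given $m$ points $(a,b)$, consider the $m(2m+1)$ hyperplanes $\{y:\ell_y(a)-b=hk/m\}$ with $k\in\Z$, $|k|\le m$.
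They cut $\R^r$ into $O(m^{2r})$ cells of all dimensions.
Within a cell, $\phi_y$ varies by at most $1/m$ at each of the given points.
This is hypothesis (2).

For hypothesis (1), we need only consider $y$ with $\phi_y\ne0$.
If $\phi_y(a,b)\ne0$, then $|\ell_y(a)|\le2$, and for each $a$ at most two values of $b$ are possible.
In particular, $|y|\lesssim1+|y'|$.
Split these $y$ into the ball $|y|\le\rho=1$ and the dyadic shells $\rho/2<|y|\le\rho$.
We claim that
\begin{equation}\label{support}
\mu(\{\phi_y\ne0\})\lesssim h/\rho.
\end{equation}
This is clear for bounded $\rho$.
Otherwise, some $j\ge2$ has $\rho\lesssim|y_j|\le M_j$.
On each grid line in the direction of $a_j$, at most $4M_j/|y_j|+1\le5M_j/|y_j|$ of the $M_j$ points satisfy $|\ell_y(a)|\le2$, which proves the claim.

Let $0<t\le1$.
Cut the shell into $O(\rho^{r-1}(th)^{-r})$ cells in which $y/|y|$ varies by at most $th/\rho$ and $|y|$ varies by at most $th\rho$.
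For $\rho=1$, use cells of diameter $th$ instead.
If $y,\tilde y$ share a cell, then $\tilde y=(1+O(th))y+O(th)$ with a scalar factor.
Hence $|\ell_y-\ell_{\tilde y}|\lesssim th$ wherever $|\ell_y|\le2$, and by symmetry wherever $|\ell_{\tilde y}|\le2$.
Together with \eqref{support}, this gives
\[ \|\phi_y-\phi_{\tilde y}\|_{L^2(\mu)}\lesssim t\sqrt{h/\rho}. \]
Given $\delta$, let $\rho_*\coloneqq Ch/\delta^2$ with $C$ large.
By \eqref{support}, the functions with $\rho>\rho_*$ are within $\delta$ of $0$.
For $\rho\le\rho_*$, take $t=\sqrt{\rho/\rho_*}$ and pick one function from each occupied cell.
This yields a $\delta$-net whose number of non-zero members is
\[ \lesssim h^{-r}\rho_*^{r/2}\sum_{\rho\le\rho_*}\rho^{r/2-1}\lesssim h^{-r}\rho_*^{V/2}. \]
The condition $V>2$ absorbs the logarithm that appears when $r=2$.
Thus hypothesis (1) holds with $\kappa\asymp h^{1/2-r/V}$.

If $m<3/h$, take $g=0$.
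This suffices because $|\Phi|\le2h\le2h^{1-(r-1)/V}\lesssim\kappa(m+1)^{-s_V}$.
Otherwise, apply Lemma \ref{sampling} with $k\coloneqq\lfloor m/3\rfloor\ge1/h$ atoms, and take $g(y)\coloneqq\int\phi_y\,d\nu$.
The logarithmic term in that lemma is dominated by the first term, since
\[ \kappa\,k^{1-s_V}\asymp(hk)^{\frac12-\frac1V}h^{-\frac{r-1}V}\gtrsim\log2k.\qedhere \]
\end{proof}

\section{Proof of Main Theorem}
\begin{proof}
Let $\gamma\coloneqq\frac74$ if $r=2$, and $\gamma\coloneqq\frac{r+2}{2(r-1)}$ if $r\ge3$.
The argument has five parts:
\begin{enumerate}
\item \textbf{Lower Bounds}
\item \textbf{Reduction to One Function}
\item \textbf{Frequency Blocks}
\item \textbf{Expansion in Hat Functions}
\item \textbf{Allocation of Neurons}.
\end{enumerate}

\noindent\textbf{Lower Bounds}\\
By Lemma \ref{vertex}, $f=f_0(x)+\ell(x')$ on a product of two small balls inside $\Omega$.
Fixing $x'$ turns a ridge sum or a network into one on $\R^r$, with no more terms.
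By Fubini's theorem, there is a slice on which the $L^2$ error is at most a constant times the error in $L^2(\Omega)$.
For the uniform error of a network, any slice will do.
Since $f_0$ is homogeneous, we may rescale the slice to the unit ball.
Propositions \ref{lowerRidge} and \ref{lowerPlane}, with H\"older's inequality, give the lower bounds.

\medskip\noindent\textbf{Reduction to One Function}\\
It remains to prove $E_N(f)_\infty\lesssim N^{-\gamma}$.
By inclusion and exclusion,
\[ \max\{\ell_0,\ldots,\ell_r\}=\ell_0+\sum_{\emptyset\ne S\subseteq\{1,\ldots,r\}}(-1)^{|S|+1}\sigma\Big(\min_{j\in S}(\ell_j-\ell_0)\Big). \]
Affine substitutions do not increase the width of a network, and the arguments of a minimum may be repeated and rescaled.
Therefore, it suffices to approximate $\sigma(\min_jx_j)$ on $[-1,1]^r$.

Let $H$ be the product of $\mathbf 1_{t>0}$ with a smooth compactly supported function equal to $1$ near $[0,1]$.
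On the cube, our target equals
\[ G(x)\coloneqq\int H(t)\prod_{j=1}^rH(x_j-t)\,dt. \]
Put $\xi_0\coloneqq-(\xi_1+\cdots+\xi_r)$ and $x_0\coloneqq0$.
Then $\widehat G(\xi)=\widehat H(-\xi_0)\prod_{j=1}^r\widehat H(\xi_j)$.
Since $H'-\delta_0$ is smooth and $H$ has compact support,
\begin{equation}\label{symbol}
|\widehat H^{(k)}(u)|\lesssim(1+|u|)^{-1-k}\qquad\text{for each }k\ge0.
\end{equation}

\medskip\noindent\textbf{Frequency Blocks}\\
Take a standard smooth, even partition of unity $1=\sum_R\beta_R$ on $\R$, indexed by dyadic $R$.
Here $\beta_1$ is supported in $[-2,2]$, and for $R\ge2$ the $\beta_R$ are dilates of one function, supported in $R/2\le|u|\le2R$.
Multiplying $\widehat G$ by $\prod_{j=0}^r\beta_{R_j}(\xi_j)$ splits $G$ into real-valued blocks.

Fix a block, and relabel the indices $0,\ldots,r$ so that $R_0\ge R_1\ge\cdots\ge R_r$.
Call $R\coloneqq R_1$ its scale.
As $\sum_{j=0}^r\xi_j=0$, the block vanishes unless $R_0\le4rR$.
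In the new labels, $\xi_1,\ldots,\xi_r$ are still volume preserving coordinates, and $\xi\cdot x=\sum_{j=1}^r\xi_j(x_j-x_0)$.
After substituting $\xi_j=R_j\zeta_j$, the block becomes
\[ R^{-1}\int\Theta(\zeta)e^{i\zeta\cdot y}\,d\zeta,\qquad y_j\coloneqq R_j(x_j-x_0), \]
and $|y_j|\le2R_j$ on the cube.
The function $\Theta$ is supported in $[-2,2]^r$.
By \eqref{symbol}, each of its derivatives is bounded independently of the block.

Let $G_R$ be the sum of the blocks of scale $R$.
There are $O((\log2R)^{r-1})$ of them, so $G=\sum_RG_R$ uniformly.
The function $G_1$ is smooth, and $[G_1]_2<\infty$ by Lemma \ref{sum}.

\medskip\noindent\textbf{Expansion in Hat Functions}\\
Consider a block of scale $R\ge2$, so that $|\zeta_1|\ge\frac12$ on the support of $\Theta$.
Substituting $\zeta=(\tau,\tau a)$ writes the block as
\[ R^{-1}\int_{\R^{r-1}}\psi(a,y_1+a\cdot y')\,da,\qquad\psi(a,t)\coloneqq\int\Theta(\tau,\tau a)|\tau|^{r-1}e^{i\tau t}\,d\tau. \]
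The real function $\psi$ ranges over a bounded set of the Schwartz space, and its frequencies in $t$ lie in $[-2,2]$.
Split $\psi=\sum_L\psi_L$ by applying the Fourier multipliers $\beta_L(|\cdot|)$ in the variable $a$.
Every Schwartz seminorm of $\psi_L$ is $O(L^{-A})$, for any fixed $A$.

Put $M_j\coloneqq2LR_j$ and $D\coloneqq M_2\cdots M_r$.
On the cube, $|y_j|\le M_j$ for $j\geq2$.
The frequencies of $a\mapsto\psi_L(a,y_1+a\cdot y')$ in the variable $a_j$ are at most $2L+4R_j<2\pi M_j$.
By Poisson summation,
\[ \int\psi_L(a,y_1+a\cdot y')\,da=\frac1D\sum_{a\in\prod_jM_j^{-1}\Z}\psi_L(a,y_1+a\cdot y'). \]
Next, interpolate $\psi_L(a,\cdot)$ linearly on the grids $h\Z$ for $h=1,\frac12,\frac14,\ldots$, and take successive differences.
This gives the Faber--Schauder expansion
\[ \psi_L(a,t)=\sum_h\sum_{b\in h\Z}c_{L,h}(a,b)\,\Lambda\Big(\frac{t-b}h\Big). \]
For $h=1$, the coefficients are values of $\psi_L$.
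For $h<1$, each is either zero or $-\frac12$ times a second difference with step $h$.
Hence $|c_{L,h}(a,b)|\lesssim h^2L^{-A}(1+|a|+|b|)^{-A}$.

For fixed $L$ and $h$, group the terms according to the cube $z+[0,1)^r$, $z\in\Z^r$, which contains $(a,b)$.
Translating $(a,b)$ by $-z$ changes only $y_1$, by an affine function of $y'$.
Since $y_1$ is unrestricted in Proposition \ref{hats}, each group is
\[ O\big(R^{-1}hL^{-A}(1+|z|)^{-A}\big) \]
times a function $\Phi$ to which that proposition applies.
All these series converge absolutely and uniformly on the cube.

Let $G_{R,h}$ be the sum of all groups with scale $R$ and step $h$.
Let $V$ be as in Proposition \ref{hats}, and let $s>s_V$.
Apply that proposition to each group, and combine the bounds with Lemma \ref{sum}.
The sums over $L$ and $z$ converge when $A$ is large.
The sums over $R_2,\ldots,R_r\le R$ are geometric, since $D$ appears to the positive power $s-s_V$.
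We obtain
\begin{equation}\label{piece}
[G_{R,h}]_s\lesssim R^{-1+(r-1)(s-s_V)}\,h^{\frac32-\frac rV-s+s_V}.
\end{equation}

\medskip\noindent\textbf{Allocation of Neurons}\\
Suppose $r\ge3$, and take $V=2(r-1)$.
Then $s_V=r/V<\gamma\le\frac54$, and \eqref{piece} reads
\[ [G_{R,h}]_s\lesssim R^{(r-1)(s-\gamma)}h^{\frac32-s}. \]
Summing over $h$ with Lemma \ref{sum} gives $[G_R]_s\lesssim R^{(r-1)(s-\gamma)}$ for $s_V<s<\frac32$.

Suppose $r=2$.
For every $V>2$, \eqref{piece} reads
\[ [G_{R,h}]_s\lesssim R^{2(s-\gamma)}(Rh)^{2-\frac1V-s}. \]
Let $\frac53<s<\frac{11}6$.
Use $V=3$ when $Rh\ge1$, and $V=6$ when $Rh<1$.
The last factor decays geometrically in both ranges, so $[G_R]_s\lesssim R^{2(s-\gamma)}$.

Put $k\coloneqq\max\{2,r-1\}$.
In both cases, there is $\delta>0$ with $\gamma+\delta\le2$ such that
\[ [G_R]_{\gamma\pm\delta}\lesssim R^{\pm k\delta}\qquad\text{for all dyadic }R. \]
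Given $N$, let $u_R\coloneqq\min\{R^k/N,N/R^k\}$, and give $G_R$ exactly $m_R\coloneqq\lfloor Nu_R^{\delta/4}\rfloor$ neurons.
Then $\sum_Rm_R\lesssim N$.
Take $s=\gamma+\delta$ if $R^k\le N$, and $s=\gamma-\delta$ otherwise.
This gives
\[ E_{m_R}(G_R)_\infty\lesssim R^{k(s-\gamma)}\big(Nu_R^{\delta/4}\big)^{-s}=N^{-\gamma}u_R^{\delta-s\delta/4}\le N^{-\gamma}u_R^{\delta/2}. \]
The sum over $R$ is $O(N^{-\gamma})$.
Thus $O(N)$ neurons approximate $G$ within $O(N^{-\gamma})$, which completes the proof.
\end{proof}

The first consequence is a counterpart for width of McCarty's theorem for cost.

\begin{corollary}
Let $f$ be continuous and piecewise linear.
If
\[ \liminf_{N\to\infty}N^{7/4}E_N(f)_\infty=0, \]
then $f$ is a finite width shallow ReLU network on $\Omega$.
\end{corollary}
\begin{proof}
Every exponent in the Main Theorem is at most $\frac74$, so $f$ has order at most $1$.
\end{proof}

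\begin{corollary}
Fix $n\geq3$.
As $\varepsilon\to0$, the least width of a shallow ReLU network which is uniformly within $\varepsilon$ of $\max\{x_1,\ldots,x_n\}$ on $[0,1]^n$ is
\[ \Theta\big(\varepsilon^{-4/7}\big)\quad\text{if }n=3,\qquad\Theta\big(\varepsilon^{-2(n-2)/(n+1)}\big)\quad\text{if }n\ge4. \]
For $n\ge4$, the same order is necessary for error $\varepsilon$ in $L^2$, with any locally bounded Borel activation functions.
\end{corollary}
\begin{proof}
The order of the maximum is at most $n-1$.
Along the flag $F_j=\{x_1=\cdots=x_{j+1}\}$, $1\le j\le n-1$, the iterated jump of its gradient is $\pm(1,-1,0,\ldots,0)$.
By Lemma \ref{flags}, the order on $(0,1)^n$ is exactly $n-1$.
\end{proof}

The last corollary covers finite element hat functions and the pyramid $\sigma(1-\|x\|_1)$ of \cite{OWSS}.

\begin{corollary}
Let $f\not\equiv0$ be continuous and piecewise linear, with compact support in $\Omega\subseteq\R^d$.
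Then $E_N(f)_\infty\asymp N^{-7/4}$ if $d=2$, and $E_N(f)_p\asymp N^{-\frac{d+2}{2(d-1)}}$ if $d\ge3$ and $2\le p\le\infty$.
\end{corollary}
\begin{proof}
A non-zero compactly supported step function on a space of positive dimension has a non-zero jump, which is again compactly supported.
Applying this $d$ times to $\nabla f$ gives a critical flag of length $d$.
Hence $f$ has order $d$.
\end{proof}

\begin{remark}
The uniform rate is now known for every order.
We do not determine the rate for $1\le p<2$.
For $r=2$ and $2\le p<\infty$, Proposition \ref{lowerRidge} and the Main Theorem place it between $N^{-2}$ and $N^{-7/4}$.
\end{remark}

\end{document}
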